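\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}

\title{One Unseen Bit per Region Makes Auditing Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bhattacharjee and von Luxburg showed that checking local explanations from sampled predictions can take nearly $1/\lambda$ samples when the explanation regions have probability mass $\lambda$. We give a short, elementary proof of their theorem. A majority vote among a few labels decides whether the explanation of a region is acceptable. The auditor is likely to miss one vote in every region, and that vote is decisive whenever the others are tied. The only probabilistic estimates needed are a union bound and Chebyshev's inequality. The proof gives a somewhat stronger bound than the original and does not require $\lambda$ to be small.
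\end{abstract}

\section{Introduction}

A local explanation claims that a complicated classifier behaves like a simple one near a given input. A bank, for instance, might tell a rejected applicant that nearly everybody in the same range of income and debt is rejected too. People who doubt such claims, but cannot inspect the model, can pool their decisions and explanations and see whether they fit together.

\citet{BL24} formalized this kind of audit and proved that it can require a very large pool. If the explanation regions have mass $\lambda$, then estimating the fraction of unfaithful explanations with tolerance $\epsilon$ takes $\Omega(\epsilon^{-1}\lambda^{-1+O(\epsilon)})$ samples. It is easy to see that a smaller sample says little about a typical region. The difficulty is to rule out an auditor that combines weak evidence from many regions. This paper shows that one parity constraint per region is enough to rule it out.

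\subsection{Our contributions: a lower bound from parity.}

We reprove the main result of \citet[Theorem 4.1]{BL24} from first principles. Their argument takes eight lemmas. It builds two distributions of error rates with matching moments, by locating all the real roots of a shifted polynomial and applying Newton's identities. It realizes these rates approximately, using a fine recursive partition and the law of large numbers. It then compares likelihoods, applies Hoeffding's inequality, and bounds the posterior probabilities of two ranges of the loss.

Our argument replaces these steps with a coupling. We construct two random classifiers that differ on a single small block of each region, chosen among the blocks that the sample missed. The auditor receives the same input from both, so there are no moments, likelihoods or posteriors to compute. The local losses are given by an exact formula, and the two global losses differ by $\lambda$ times a binomial random variable.

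The statement we obtain, Theorem \ref{thm:main}, is also slightly stronger. It gains a factor $1/\gamma$, where $\gamma$ is the local error threshold. Its exponent depends on the additive tolerance $\epsilon_2$ only through $\epsilon_2^2$. Finally, it drops the assumption $\lambda<\epsilon_2^2$ made in Appendix A.1 of the original paper.

\subsection{Related Work}

The closest work is \citet{BL24}, which contains the only earlier proof of the theorem that we know. We keep three of its ideas: a fixed explainer that is constant on disjoint regions, two distributions over classifiers that look alike on a few points per region, and a union bound excluding regions with many sample points. Bounding an estimator's error through two such distributions is Le Cam's classical method; see \citet{Yu97}.

\citet{DFM22} had earlier studied how to estimate the faithfulness of explanations from samples. More recently, \citet{Bressan26} characterized the sample complexity of predicting the average label in the neighborhood of each point, and noted the connection to auditing. Their lower bounds concern learning all these averages under a worst-case distribution. Here the distribution is given and only a single number has to be estimated.

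The combinatorial fact behind our proof is well known. Uniform bits conditioned on their parity reveal nothing about that parity until all of them are seen. This is a basic device in secret sharing \citep{NS94,BIVW16}. \citet[Theorem 10]{BGP12} record that such conditioning biases the majority of $m$ bits by order $1/\sqrt m$. In the proof of their Theorem 16 they use independent groups of such bits to bias a majority of majorities. Our contribution is to embed this example in the auditing problem and to analyze it there by a direct coupling.

\section{Local Explanations}

The definitions in this section and the next are those of \citet{BL24}.

\subsection{Preliminaries}

Let $\mu$ be a probability distribution on $\R^d$. It is \textbf{non-degenerate} if every $a\in\R^d$ has a coordinate $i$ with $\mu(\{x: x_i=a_i\})=0$. A classifier is a measurable map $\R^d\to\{\pm1\}$. We write $\mathcal{C}_d$ for the pair of constant classifiers and $\mathcal{H}_d$ for the family of \textbf{hyper-rectangles} $\prod_{i=1}^d(a_i,b_i]$. Our proof works whether or not infinite endpoints are allowed.

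\subsection{Explainers, their loss and their locality}

\begin{definition}
A \textbf{local explainer} $E$ assigns to each classifier $f$ and point $x$ a pair $E(f,x)=(R_x,g_x)$, consisting of a region $R_x\ni x$ and a classifier $g_x$. We write $E\in\mathcal{E}(\mathcal{H}_d,\mathcal{C}_d)$ if always $R_x\in\mathcal{H}_d$ and $g_x\in\mathcal{C}_d$.
\end{definition}

\begin{definition}
The \textbf{local loss} at $x$ and the \textbf{explainability loss} at threshold $\gamma$ are\footnote{The displayed definition of the local loss in the arXiv version of \citet{BL24} has $f(x)$ in place of $f(x')$. We follow the accompanying text and the proofs there, which use $f(x')$.}
$$L(E,f,x)=\Pr_{x'\sim\mu}[g_x(x')\neq f(x')\mid x'\in R_x],\qquad L_\gamma(E,f)=\Pr_{x\sim\mu}[L(E,f,x)\geq\gamma].$$
\end{definition}

\begin{definition}
The \textbf{locality} of $E$ for $f$ is $\Lambda(E,f)=\inf\{\mu(R_x): x\in\operatorname{supp}(\mu)\}$.
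\end{definition}

\section{The Auditing Problem}

An auditor $A$ is shown a sample $X=(x_1,\dots,x_n)\sim\mu^n$, together with the labels $f(X)$ and the explanations $E(f,X)$ at these points. It returns an estimate of $L_\gamma(E,f)$, with some slack allowed in both the threshold and the value.

\begin{definition}
Given tolerances $\epsilon_1,\epsilon_2>0$, the auditor's estimate is \textbf{accurate} if
$$L_{\gamma(1+\epsilon_1)}(E,f)-\epsilon_2\;\leq\; A\big(X,f(X),E(f,X)\big)\;\leq\; L_{\gamma(1-\epsilon_1)}(E,f)+\epsilon_2.$$
\end{definition}

\section{Why does an auditor need so much data?}

\begin{theorem}[\textbf{lower bound for auditing}]\label{thm:main}
Let $0<\epsilon_1,\epsilon_2<\frac1{48}$ and $0<\gamma<\frac13$, and put $\epsilon=\max(\epsilon_1,48\epsilon_2^2)$. Let $\mu$ be non-degenerate and let $0<\lambda<1$. Then some explainer $E\in\mathcal{E}(\mathcal{H}_d,\mathcal{C}_d)$ has the following two properties.
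\begin{enumerate}
\item $\Lambda(E,f)=\lambda$ for every classifier $f$.
\item For every auditor $A$ and every sample size
$$n\leq\frac{1}{9\gamma\epsilon_1\,\lambda^{1-8\epsilon}},$$
there is a classifier $f$ on which the estimate of $A$ is inaccurate with probability at least $\frac13$ over $X\sim\mu^n$.
\end{enumerate}
The same holds for $\lambda=1$ if some hyper-rectangle has mass $1$.
\end{theorem}

This covers every positive locality that an explainer in the class can have. Since $\gamma<\frac13$ and $\epsilon\leq\max(\epsilon_1,\epsilon_2)$, it applies in particular to all
$$n\leq\frac{c_0}{\max(\epsilon_1,\epsilon_2)\,\lambda^{1-c_1\max(\epsilon_1,\epsilon_2)}},\qquad c_0=\tfrac13,\quad c_1=8.$$
That is Theorem 4.1 of \citet{BL24}, whose proof works with $c_0=\frac1{2592}$ and $c_1=8$.

As in that proof, $f$ is chosen after $n$. This order is necessary in general. The auditor that ignores its data and returns $n\epsilon_2$ is accurate, on any fixed $E$ and $f$, for some $n\leq\lceil1/\epsilon_2\rceil$.

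\paragraph{Proof intuition of Theorem \ref{thm:main}:} In each region we set aside an odd number $m\approx1/\epsilon$ of blocks and treat their labels as votes. The rest of the region is labeled so that the local loss is above $\gamma$ exactly when the sum of the votes is positive. With the permitted number of samples, every region is likely to have a block that the auditor never sees.

We draw the other $m-1$ votes at random. We then cast the unseen vote so that the sum is $1$ modulo $4$ for one classifier and $-1$ modulo $4$ for a second. Because these two conditions treat all blocks alike, neither classifier on its own depends on the sample. The unseen vote matters only in a tie, and it breaks every tie upward for the first classifier and downward for the second. Ties occur in about a $1/\sqrt m$ fraction of the regions, which is enough to separate the two losses by more than $2\epsilon_2$. Appendix \ref{app:proof} gives the complete proof.

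\section{Conclusion}

The hardness of auditing comes down to a simple property of majority votes. Fixing the parity of the votes biases the outcome, yet it cannot be detected while one vote remains hidden. The hard explainer is explicit and depends on neither the auditor nor the classifier. The bound therefore applies even to an auditor that knows the data distribution and all the explanations in advance.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{Notation}\label{app:notation}

We use $N$ regions, each with an odd number $m=2k+1$ of blocks of mass $w=3\gamma\epsilon_1\lambda$.
\begin{enumerate}
\item If $\lambda>2\epsilon_2$, let $N=m=1$.
\item If $\lambda\leq2\epsilon_2$, let $N$ be the largest integer with $N\lambda<1$, and let $m$ be an odd integer in $[\frac1{8\epsilon},\frac1{6\epsilon}]$. Since $\epsilon<\frac1{48}$, this interval is longer than $2$, so $m$ exists, and $m\geq7$.
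\end{enumerate}
In both cases $mw\leq\gamma\lambda$, and some hyper-rectangle has mass at least $N\lambda$.

For a matrix of votes $z\in\{\pm1\}^{N\times m}$, let $s_i(z)$ be the sum of row $i$, and let
$$\ell(z)=1-\lambda\cdot\#\{i: s_i(z)<0\}.$$
Finally, let $q=\binom{2k}{k}4^{-k}$ be the probability that $2k$ independent uniform signs sum to zero.

\subsection{Main Proof}

Lemma \ref{lem:construction} below provides an explainer $E$ of locality $\lambda$ that ignores the classifier, and classifiers $f_z$ on which an estimate is accurate exactly when it is within $\epsilon_2$ of $\ell(z)$. Lemma \ref{lem:coupling} provides random matrices $Z^+$ and $Z^-$, each independent of $X$, such that
$$\Pr[f_{Z^+}(X)\neq f_{Z^-}(X)]\leq N(nw)^m,\qquad \ell(Z^+)-\ell(Z^-)=\lambda T,\quad T\sim\operatorname{Bin}(N,q).$$

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F$ be the event that $f_{Z^+}(X)\neq f_{Z^-}(X)$ or $\lambda T\leq2\epsilon_2$. Outside $F$, the auditor has the same input for both classifiers, and its answer cannot be within $\epsilon_2$ of both $\ell(Z^+)$ and $\ell(Z^-)$. (A randomized auditor is given the same coins in both runs.) Let $p(z)$ be the probability that the auditor is inaccurate on the fixed classifier $f_z$. As each of $Z^+$ and $Z^-$ is independent of $X$,
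$$2\max_z p(z)\;\geq\;\Ex\, p(Z^+)+\Ex\, p(Z^-)\;\geq\;1-\Pr[F].$$
It remains to show that $\Pr[F]\leq\frac13$. The hypothesis on $n$ says that $nw\leq\frac13\lambda^{8\epsilon}$.

\emph{Case 1: $\lambda>2\epsilon_2$.} Here $N=m=q=1$, so $T=1$ and $\Pr[F]\leq nw\leq\frac13$.

\emph{Case 2: $\lambda\leq2\epsilon_2$.} Since $8\epsilon m\geq1$ and $m\geq7$, we have $N(nw)^m\leq3^{-m}N\lambda<\frac1{48}$. Also,
$$q^2=\prod_{j=1}^k\Big(1-\frac1{2j}\Big)^2\geq\frac14\prod_{j=2}^k\Big(1-\frac1j\Big)=\frac1{4k}\geq\frac1{2m}\geq3\epsilon\geq(12\epsilon_2)^2.$$
As $N\lambda\geq1-\lambda>\frac{23}{24}$, the mean $M=N\lambda q$ of $\lambda T$ exceeds $10\epsilon_2$. Thus $\lambda\leq2\epsilon_2\leq M/5$ and $\operatorname{Var}(\lambda T)\leq\lambda M\leq M^2/5$. Chebyshev's inequality gives
$$\Pr[\lambda T\leq2\epsilon_2]\leq\frac{M^2/5}{(4M/5)^2}=\frac5{16}.$$
Hence $\Pr[F]\leq\frac1{48}+\frac5{16}=\frac13$.
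\end{proof}

\subsection{Constructing $f_z$ and $E$}

Some coordinate marginal of $\mu$ has no atoms: if the $i$th marginal had an atom $a_i$ for every $i$, the point $(a_1,\dots,a_d)$ would violate non-degeneracy. When we cut a hyper-rectangle across this coordinate, the mass on either side varies continuously with the position of the cut. We can therefore cut off hyper-rectangles of any prescribed masses, up to the total available.

In this way we choose disjoint hyper-rectangles $R_1,\dots,R_N$ of mass $\lambda$ each. Inside $R_i$ we choose disjoint blocks $B_{i1},\dots,B_{im}$ of mass $w$ each, and a further disjoint piece $D_i$ of mass $\gamma\lambda-mw/2>0$. They fit, because their total mass is
\begin{equation}\label{eq:half}
\gamma\lambda+mw/2\leq\tfrac32\gamma\lambda<\lambda/2.
\end{equation}

Let $f_z$ equal $z_{ij}$ on $B_{ij}$, equal $+1$ on every $D_i$, and equal $-1$ elsewhere. For $x\in R_i$, let $E(f,x)=(R_i,-1)$. For every other $x$, let $E(f,x)=(Q_x,+1)$, where $Q_x$ is a hyper-rectangle containing $x$ and all the $R_i$, say the smallest one whose finite endpoints are integers.

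\begin{lemma}\label{lem:construction}
The explainer $E\in\mathcal{E}(\mathcal{H}_d,\mathcal{C}_d)$ has locality $\lambda$, and for every $z$,
$$L_{\gamma(1+\epsilon_1)}(E,f_z)=L_{\gamma(1-\epsilon_1)}(E,f_z)=\ell(z).$$
\end{lemma}

\begin{proof}
Each $R_i$ has mass $\lambda$, and so meets the support of $\mu$. Each $Q_x$ has mass at least $\lambda$. This gives the locality.

Row $i$ of $z$ has $(m+s_i(z))/2$ positive entries, so for $x\in R_i$,
$$L(E,f_z,x)=\frac1\lambda\Big(\gamma\lambda-\frac{mw}{2}+\frac{m+s_i(z)}{2}\,w\Big)=\gamma\Big(1+\frac32\epsilon_1s_i(z)\Big).$$
Since $s_i(z)$ is an odd integer, this lies above both thresholds $\gamma(1\pm\epsilon_1)$ if $s_i(z)>0$, and below both otherwise. For every other $x$, \eqref{eq:half} shows that $f_z=+1$ on less than half of the mass of $Q_x$, so $L(E,f_z,x)>\frac12>\gamma(1+\epsilon_1)$. The points below either threshold are therefore exactly those in the regions $R_i$ with $s_i(z)<0$.
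\end{proof}

\subsection{Two classifiers that agree on the sample}

\begin{lemma}\label{lem:coupling}
Let $X\sim\mu^n$. There are random matrices $Z^+,Z^-\in\{\pm1\}^{N\times m}$ such that:
\begin{enumerate}
\item each of $Z^+$ and $Z^-$, taken on its own, is independent of $X$;
\item $\Pr[f_{Z^+}(X)\neq f_{Z^-}(X)]\leq N(nw)^m$;
\item $\ell(Z^+)-\ell(Z^-)=\lambda T$, where $T\sim\operatorname{Bin}(N,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each row $i$, reserve the first position $j$ such that $B_{ij}$ contains no point of $X$, or position $1$ if there is no such $j$. Fill all unreserved positions with independent uniform signs, using the same signs in both matrices. The $2k$ signs in row $i$ have an even sum $u_i$, so one of $u_i+1$ and $u_i-1$ is $1$ modulo $4$ and the other is $-1$ modulo $4$. Hence there is exactly one way to fill the reserved positions so that, for all $i$,
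$$s_i(Z^+)\equiv1\pmod4\qquad\text{and}\qquad s_i(Z^-)\equiv-1\pmod4.$$

1. For any fixed $X$, this completion is a bijection from the choices of unreserved signs to the matrices whose row sums are all $1$ modulo $4$. Given $X$, the matrix $Z^+$ is thus uniform on a set that does not depend on $X$. The same argument applies to $Z^-$.

2. The two classifiers differ only on reserved blocks. They therefore agree on $X$ unless all $m$ blocks of some $R_i$ are hit. In that case there are distinct indices $t_1,\dots,t_m$ with $x_{t_j}\in B_{ij}$ for all $j$. There are at most $Nn^m$ choices of $(i,t_1,\dots,t_m)$, and each has probability $w^m$.

3. If $u_i\neq0$, then $|u_i|\geq2$, so $s_i(Z^+)$ and $s_i(Z^-)$ both have the sign of $u_i$. If $u_i=0$, then $s_i(Z^+)=1$ and $s_i(Z^-)=-1$. Hence $\ell(Z^+)-\ell(Z^-)=\lambda T$ with $T=\#\{i:u_i=0\}$. Given $X$, the events $u_i=0$ are independent and each has probability $q$.
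\end{proof}

\end{document}
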